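\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rad}{rad}

\title{The Trade-off Between Bias and Error in Private Mean Estimation over General Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a differentially private mean estimator can gain from being allowed some bias. Nikolov and Tang showed that, with no bias at all, one cannot do much better than adding correlated Gaussian noise. With unrestricted bias, the error can be smaller by a factor polynomial in the dimension. We determine the whole trade-off between these extremes for every finite domain $K\subseteq\R^d$, every dataset size $n \ge 1/\eps$, every $\ell_p$ error with $p\in[2,\infty]$, and every symmetric convex constraint on the bias, up to factors polylogarithmic in $n$, $d$, $|K|$ and $1/\delta$. The answer is that one may set aside a part of each data point whose \emph{sampling error} fits within the bias constraint, and must pay for Gaussian noise on the rest.

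Our lower bound holds for all bounded domains. It implies that the known lower bounds for unbiased estimates of marginals and moment tensors persist until the bias reaches order $1/\sqrt{\eps n}$. The matching mechanism adapts the split to its input. Its main ingredient is a container lemma, which lets us privately find a large part of the domain on which the dataset is dominated by a random sample.
\end{abstract}

\section{Introduction}

Accepting some bias in exchange for a smaller variance is one of the oldest ideas in statistics. The two kinds of error are not interchangeable, however. When estimates from many regions or time periods are combined, the variance averages out and the bias does not. For this reason the bias of differentially private~\cite{DMNS06} releases is a concern in official statistics~\cite{ZHF21}, and it is natural to ask for the smallest error among the mechanisms whose bias is acceptable.

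We study this question for mean estimation. A dataset is a sequence $X=(x_1,\ldots,x_n)$ of points in a bounded domain $K\subseteq\R^d$, and the goal is to approximate $\mu(X):=\frac1n\sum_i x_i$. Two datasets are neighboring if they differ in one point. When $K$ is finite, this is the problem of answering $d$ statistical queries over a universe of size $|K|$.

\begin{definition}
A \emph{bias constraint} is a nonempty compact convex set $\B\subseteq\R^d$ with $\B=-\B$. A mechanism $\mech$ has \emph{bias in $\B$} if $\E[\mech(X)]-\mu(X)\in\B$ for every $X\in K^n$. Its $\ell_p$ error is
\[
\err_p(\mech):=\sup_{X\in K^n}\left(\E\|\mech(X)-\mu(X)\|_p^2\right)^{1/2}.
\]
\end{definition}

For example, a box $\B$ gives each query its own limit on the bias, and some of the limits may be zero.

The case $\B=\{0\}$ was treated by Nikolov and Tang~\cite{NT24}. Write $\tr_q(M)$ for the $\ell_q$ norm of the diagonal of a matrix $M$, and $B_p^d$ for the unit $\ell_p$ ball. For $p\in[2,\infty]$, they defined
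\[
\Gamma_p(K):=\min\left\{\sqrt{\tr_{p/2}(AA^T)}: K\subseteq v+AB_2^d,\ v\in\R^d,\ A\in\R^{d\times d}\right\}.
\]
They proved that unbiased mechanisms have error at least on the order of $\Gamma_p(K)/(\eps n)$, and that correlated Gaussian noise nearly achieves this. Their lower bound compares neighboring datasets, whose means are $O(1/n)$ apart, so it gives nothing once the bias is larger than that. At the other extreme, when the bias is unrestricted and $p=2$, Nikolov, Talwar, and Zhang~\cite{NTZ16} (see also~\cite{Nik15}) approximated the optimal error within factors polylogarithmic in $d$ and $|K|$. The two extremes can be far apart. For histograms, where $K$ is the standard basis, the $\ell_2$ errors are about $\sqrt d/(\eps n)$ and $1/\sqrt{\eps n}$. This leaves two questions.
\begin{enumerate}
\item How much bias must be allowed before a mechanism can improve on Gaussian noise?
\item What is the optimal error for a given domain and a given bias constraint, and what kind of mechanism achieves it?
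\end{enumerate}

We answer both in terms of the following quantity. Here $\|y\|_\B:=\min\{t\ge0: y\in t\B\}$, which is infinite outside the span of $\B$.

\begin{definition}
For a finite set $S$, a function $e:S\to\R^d$, and a positive integer $m$, let
\[
R_m^\B(e):=\E\Big\|\frac1m\sum_{i=1}^m\sigma_i e(z_i)\Big\|_\B,
\]
where the $z_i$ are uniform in $S$, the $\sigma_i$ are uniform signs, and all are independent. We define
\[
\Gamma_p(K;\B,m):=\sup_{S}\ \min\left\{\Gamma_p(\{x-e(x):x\in S\}):\ R_m^\B(e)\le1\right\},
\]
where the supremum is over nonempty finite sets $S\subseteq K$.
\end{definition}

The Rademacher average $R_m^\B(e)$ is the usual measure of the error made in estimating the mean of $e$ from $m$ random samples. Thus $\Gamma_p(K;\B,m)$ is what remains of $\Gamma_p$ after we remove from each point a part $e(x)$ whose sampling error fits in $\B$. For $\B=\{0\}$ it equals $\Gamma_p(K)$. Our first result is that no mechanism can make better use of its bias.

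\begin{theorem}\label{thm:lb}
Let $K\subseteq\R^d$ be bounded, let $p\in[2,\infty]$ and $\frac1n\le\eps\le1$, and put $m:=\lfloor\eps n\rfloor$. Suppose that $\mech$ has bias in $\B$, and satisfies either $(\eps,\delta)$-differential privacy with $\delta\le\frac{\eps}{6d}$, or $\frac{\eps^2}{2}$-zero concentrated differential privacy (zCDP). Then
\[
\err_p(\mech)\ge\frac{\Gamma_p(K;\kappa\B,m)}{12\,\eps n},\qquad\text{where }\kappa:=64\lceil\log_2(2d)\rceil^2.
\]
\end{theorem}

Our main result is a matching mechanism. For finite $K$ we write $\Lambda:=\lceil\log_2(2n|K|)\rceil$. We also write $\rad_p(\B):=\max_{y\in\B}\|y\|_p$.

\begin{theorem}\label{thm:ub}
Let $K\subseteq\R^d$ be finite, let $p\in[2,\infty]$ and $0<\eps\le1$, and let $m$ be an integer with $\eps n/2\le m\le n$. For every bias constraint $\B$ there is an $\frac{\eps^2}{2}$-zCDP mechanism $\mech$ with bias in $C\Lambda^6\frac{m}{\eps n}\B$, for an absolute constant $C$, and with
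\[
\err_p(\mech)\lesssim\sqrt{\min\{p,\log(2d)\}}\cdot
\frac{\sqrt\Lambda\,\Gamma_p(K;\B,m)+\Lambda^6\, m\,\rad_p(\B)}{\eps n}.
\]
\end{theorem}

A mechanism with error $\alpha$ has bias in $\alpha B_p^d$, so we can always replace $\B$ by $\B\cap\alpha B_p^d$. This controls the last term, and the two theorems combine as follows.

\begin{corollary}\label{cor:main}
Let $K$ be finite, $p\in[2,\infty]$, $\frac1n\le\eps\le1$, and $0<\delta\le\frac{\eps}{6d}$. Suppose that some $(\eps,\delta)$-differentially private mechanism has bias in $\B$ and $\ell_p$ error $\alpha$. Then the mechanism of Theorem~\ref{thm:ub}, with suitable parameters, is $(\eps,\delta)$-differentially private and has bias in $\lambda\B$ and error at most $\lambda\alpha$, where $\lambda\lesssim\Lambda^6\log^{5/2}(2d)\sqrt{\log(1/\delta)}$.
\end{corollary}

In other words, up to polylogarithmic factors in $\B$ and $\alpha$, bias in $\B$ and error $\alpha$ can be achieved together if and only if
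\[
\Gamma_p\big(K;\ \B\cap\alpha B_p^d,\ \lfloor\eps n\rfloor\big)\le\eps n\,\alpha.
\]
This criterion covers unbiased mechanisms, unrestricted mechanisms, and everything between them.

When the bias is measured in the Euclidean norm, the criterion simplifies and most of the logarithmic factors disappear. Define
\[
\Gamma_p^{(t)}(K):=\inf\{\Gamma_p(L):K\subseteq L+tB_2^d\}.
\]

\begin{theorem}\label{thm:euclid}
Let $K$ be finite, and let $p,\eps,m$ be as in Theorem~\ref{thm:lb}. Every mechanism with bias in $\beta B_2^d$ that satisfies one of the privacy conditions of Theorem~\ref{thm:lb} has
\[
\err_p(\mech)\ge\frac{\Gamma_p^{(4\beta\sqrt m)}(K)}{12\,\eps n}.
\]
Conversely, for some $\beta'\lesssim\beta\log^{1/4}|K|$, there is an $\frac{\eps^2}{2}$-zCDP mechanism with bias in $\beta'B_2^d$ and
\[
\err_p(\mech)\lesssim\sqrt{\min\{p,\log(2d)\}}\cdot\frac{\Gamma_p^{(4\beta\sqrt m)}(K)}{\eps n}+\beta'.
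\]
\end{theorem}

For histograms, Theorem~\ref{thm:euclid} shows that the trade-off is a sudden drop. Bias $c/\sqrt{\eps n}$, for a small constant $c$, still forces error $\gtrsim\sqrt d/(\eps n)$. Once the bias is larger by a factor $O(\log^{1/4}d)$, the error can be as small as the bias. Other domains give power laws, as we show in Section~\ref{sect:examples}. There we also strengthen the worst-case error bounds in the two applications of~\cite{NT24}, which were proved for bias zero.

\begin{theorem}\label{thm:apps}
For every $\ell\ge1$ there is a $c_\ell>0$ such that the following holds for $d\ge\ell$, $p\in[2,\infty]$, $\frac1n\le\eps\le1$, $\delta\le\eps/(6(2d)^\ell)$, and every $(\eps,\delta)$-differentially private $\mech$.
\begin{enumerate}
\item If $\mech$ estimates $\frac1n\sum_i x_i^{\otimes\ell}$ for $x_i\in B_2^d$ with $\ell_2$ bias at most $c_\ell/\sqrt{\eps n}$, then its $\ell_p$ error is at least $c_\ell\, d^{\ell/p}/(\eps n)$.
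\item If $\mech$ estimates the $\ell$-way marginals of data in $\{0,1\}^d$ with bias at most $c_\ell/\sqrt{\eps n}$ on each query, then its $\ell_p$ error is at least $c_\ell\, d^{\ell/2+\ell/p}/(\eps n)$.
\end{enumerate}
\end{theorem}

The closest earlier work on trading bias for error is that of Kamath, Mouzakis, Regehr, Singhal, Steinke, and Ullman~\cite{KMR23}. They consider one-dimensional distributions with bounded moments, where bias comes from clipping heavy tails. Our domains are bounded, and the trade-off comes from the dimension. Edmonds, Nikolov, and Ullman~\cite{ENU20} characterized non-interactive local privacy by factorization norms of approximations to the workload. Their approximations must be accurate to within the target error, while in Theorem~\ref{thm:euclid} they can be coarser by a factor $\sqrt{\eps n}$. For unrestricted bias, errors of order $1/\sqrt n$ for worst-case workloads are achieved by private multiplicative weights~\cite{HR10}, by the projection mechanism~\cite{NTZ16}, and, under pure privacy, by a recent mechanism of Fitzsimons~\cite{Fit26}. Bounds that adapt to the workload were also studied by B{\l}asiok, Bun, Nikolov, and Steinke~\cite{BBNS19} and by Lyu and Talwar~\cite{LT25}.

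Our results have three limitations. First, the lower bounds are for the worst dataset, while those of~\cite{NT24} hold near every dataset. This cannot be avoided when $\B$ is large enough to admit a constant mechanism. Second, the mechanism of Theorem~\ref{thm:ub} takes exponential time, although that of Theorem~\ref{thm:euclid} only needs convex programs of polynomial size. Third, the upper bounds depend on $\log|K|$, so we do not determine the trade-off for infinite domains. Some such dependence is necessary. The fingerprinting bounds for two-way marginals~\cite{BUV14,LT25} exceed the sampling error by a factor of order $\log^{1/4}|K|$, which is the factor lost in Theorem~\ref{thm:euclid}.

\paragraph{Techniques.}
For the lower bound we run $\mech$ on a random dataset, and take the degree-one part of its expected output in the Hoeffding decomposition. This writes each point of the domain as a sum of two terms. The first is the average influence of the point on the output. Following the idea of~\cite{ENU20,NT24}, we use privacy to place it in an ellipsoid given by the covariance of $\mech$. The second is the degree-one part of the bias. Its sum over a random sample is not much larger than the bias itself, which is the condition on $R_m^\B$.

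The difficulty in the upper bound is that $R_m^\B(e)\le1$ only controls $e$ on uniformly random samples, and the input need not resemble one. We prove a container lemma. It says that the offending part of any dataset can be covered by small subsets of the domain, each with a description whose length is proportional to the amount of data covered. The exponential mechanism can find such subsets. Outside them we estimate the mean of $e$ directly, with error nearly within $\B$. Inside them we start again with a new function $e$, on a domain of at most half the size. At the end, we add Gaussian noise to the mean of what remains of the points. The name of the lemma, and the idea of describing a container by a short fingerprint, come from the hypergraph container method~\cite{BMS15,ST15}. Selecting a small synthetic dataset with the exponential mechanism goes back to Blum, Ligett, and Roth~\cite{BLR13}. Adaptively setting aside parts of the universe is also used by Ghazi et al.~\cite{GGK25} for relative error.

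\paragraph{Notation.}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. For a finite set $S$, the standard basis of $\R^S$ is $(\one_x)_{x\in S}$, and inequalities between vectors are coordinatewise. For $T\subseteq S$, the vector $v|_T$ agrees with $v$ on $T$ and is zero elsewhere. The letters $\sigma_i$ always denote independent uniform signs.

\section{Preliminaries}

We use the following properties of $\Gamma_p$, proved in Section 2 of~\cite{NT24}.

\begin{lemma}[\cite{NT24}]\label{lm:gamma}
Let $p\in[2,\infty]$. The functional $\Gamma_p$ is invariant under translation, monotone under inclusion, and homogeneous, and $\Gamma_p(L+L')\le\Gamma_p(L)+\Gamma_p(L')$. For every bounded $L\subseteq\R^d$ there is an unbiased $\frac{\eps^2}{2}$-zCDP Gaussian noise mechanism over $L$ with $\ell_p$ error $\lesssim\sqrt{\min\{p,\log(2d)\}}\,\Gamma_p(L)/(\eps n)$.
\end{lemma}

Two further bounds are immediate from the definition. Since $B_p^d\subseteq d^{1/2-1/p}B_2^d$, we have $\Gamma_p(B_p^d)\le\sqrt d$. By the Cauchy--Schwarz inequality in each coordinate, $\|y-y'\|_p\le2\Gamma_p(L)$ for $y,y'\in L$.

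A mechanism is $\rho$-zCDP if the R\'enyi divergence of every order $a>1$ between its outputs on neighboring datasets is at most $\rho a$. We need the following facts from~\cite{BS16}. The parameter $\rho$ adds under adaptive composition, and becomes $G^2\rho$ for datasets that differ in $G$ points. An $(\eta,0)$-differentially private mechanism is $\frac{\eta^2}{2}$-zCDP. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private.

\begin{lemma}[Exponential mechanism~\cite{MT07}]\label{lm:expmech}
Let $\Omega$ be a finite set of candidates, each with a score that changes by at most $\Delta$ between neighboring datasets. There is an $(\eta,0)$-differentially private mechanism that, with probability at least $1-\zeta$, returns a candidate whose score exceeds the minimum by at most $\frac{2\Delta}{\eta}\ln(|\Omega|/\zeta)$.
\end{lemma}

\begin{lemma}[Projection mechanism~\cite{NTZ16}; see {\cite[Lemma 2.2]{BBNS19}}]\label{lm:proj}
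For every finite $L\subseteq tB_2^d$ there is an $\frac{\eps^2}{2}$-zCDP mechanism over $L$ with $\ell_2$ error $\lesssim t\log^{1/4}|L|/\sqrt{\eps n}$.
\end{lemma}

Finally, we use three standard facts on Rademacher sums~\cite[Chapters 4 and 6]{LT91}. Deleting terms from $\sum_i\sigma_iy_i$ does not increase its expected seminorm. Independent mean zero vectors $\xi_i$ satisfy the symmetrization inequality $\E\|\sum_i\sigma_i\xi_i\|\le2\,\E\|\sum_i\xi_i\|$. For a bounded $U\subseteq\R^m$ and a $1$-Lipschitz $f:\R\to\R$, the contraction principle gives $\E\sup_{u\in U}\sum_i\sigma_if(u_i)\le\E\sup_{u\in U}\sum_i\sigma_iu_i$.

\section{Lower Bound for Mechanisms with Bounded Bias}

\subsection{The Influence of One Point}

Our first lemma takes the place of the Hammersley--Chapman--Robbins bound used in~\cite{NT24}. The ellipsoid in it depends on only one of the two distributions, which will let us use the same ellipsoid for all points of the domain.

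\begin{lemma}\label{lm:step}
Let $Q,Q'$ be distributions on $\R^d$ with means $\nu,\nu'$ and covariance matrices $\Sigma,\Sigma'$, where $\tr_{p/2}(\Sigma')\le\alpha^2$. Suppose that either $Q'(E)\le3Q(E)+\frac1{2d}$ for all events $E$, or $\int(dQ'/dQ)^2\,dQ\le3$. Then
\[
\nu'-\nu\in4\Sigma^{1/2}B_2^d+\frac{2\alpha}{\sqrt d}B_p^d.
\]
\end{lemma}
\begin{proof}
We write $dQ'=w\,dQ+dQ''$, where $\int w^2dQ\le3$, and $Q''\le Q'$ is a nonnegative measure of mass $\zeta\le\frac1{2d}$. In the first case we take $w\,dQ=\min\{dQ',3\,dQ\}$, so that $w\le3$ and $\int w\,dQ\le1$. In the second case we take $Q''=0$. Integrating $y-\nu$ against $Q'$ gives
\[
(1-\zeta)(\nu'-\nu)=\int(y-\nu)\,w(y)\,dQ(y)+\int(y-\nu')\,dQ''(y).
\]
By the Cauchy--Schwarz inequality, the first integral has inner product at most $\sqrt3\,\|\Sigma^{1/2}\theta\|_2$ with any $\theta$, so it lies in $\sqrt3\,\Sigma^{1/2}B_2^d$. Similarly, the $j$-th coordinate of the second integral is at most $(\zeta\Sigma'_{jj})^{1/2}$ in absolute value, so its $\ell_p$ norm is at most $\sqrt\zeta\,\alpha$. It remains to divide by $1-\zeta\ge\frac12$.
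\end{proof}

\subsection{The Degree-One Part of the Bias}

Let $P$ be a distribution on a finite set $S$, and let $z\sim P^m$. A function $b:S^m\to\R^d$ has a Hoeffding decomposition $b=\sum_{k=0}^mb^{=k}$ into orthogonal parts; see~\cite[Chapter 8]{OD14}. The degree-one part is $b^{=1}(z)=\sum_i(\E[b\mid z_i]-\E b)$. For $t\in[0,1]$, the sum $\sum_kt^kb^{=k}(z)$ is the expected value of $b$ after each coordinate of $z$ is resampled independently with probability $1-t$. The next lemma is a variant of Pisier's bound on the Rademacher projection~\cite[Chapter 2]{Pis89}, and its proof follows the same plan.

\begin{lemma}\label{lm:degone}
If $b$ takes values in a bias constraint $\B$, then $\E\|b^{=1}(z)\|_\B\le8\lceil\log_2(2d)\rceil^2$.
\end{lemma}
\begin{proof}
Let $D:=\lceil\log_2(2d)\rceil$. For functions with values in the span of $\B$, write $\|f\|_*:=(\E\|f(z)\|_\B^2)^{1/2}$. Since $\B$ is convex, $\|\sum_kt^kb^{=k}\|_*\le1$ for $t\in[0,1]$. By John's theorem, the span of $\B$ has a Euclidean norm $|\cdot|$ with $\|y\|_\B\le|y|\le\sqrt d\,\|y\|_\B$. Orthogonality in this norm gives $\|\sum_{k>D}t^kb^{=k}\|_*\le t^{D+1}\sqrt d\le1$ for $t\le\frac12$.

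The polynomial $t\mapsto\sum_{k\le D}t^kb^{=k}$ therefore has norm at most $2$ on $[0,\frac12]$, and its derivative at $0$ is $b^{=1}$. By Markov's inequality for polynomials, a real polynomial of degree $D$ that is bounded by $2$ on $[0,\frac12]$ has derivative at most $8D^2$ there. Applying this after a linear functional that norms $b^{=1}$, we get $\|b^{=1}\|_*\le8D^2$.
\end{proof}

\subsection{Splitting the Domain}

\begin{lemma}\label{lm:split}
Let $\mech$ and $m$ be as in Theorem~\ref{thm:lb}, with $\alpha:=\err_p(\mech)<\infty$. Let $P$ be a distribution on a finite set $S\subseteq K$. There are functions $e:S\to\R^d$ and $b:S^m\to\B$, and a number $0<s\le4m$, such that $\E_{x\sim P}[e(x)]=0$,
\[
\Gamma_p(\{x-e(x):x\in S\})\le12\,\eps n\alpha,
\qquad\text{and}\qquad
\sum_{i=1}^me(z_i)=-s\,b^{=1}(z)\ \text{ for } z\sim P^m.
\]
\end{lemma}
\begin{proof}
Randomly permuting the input of $\mech$ preserves its privacy and the bounds on its bias and error, so we assume that $\mech$ is symmetric. Let $G:=\lfloor1/\eps\rfloor$ and $s:=n/G$. Then $Gm\le n$ and $s\le2\eps n\le4m$.

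For $z\in S^m$, let $X(z)$ consist of $G$ copies of each $z_i$ and $n-Gm$ copies of a fixed point of $K$. Let $F(z)$ and $\Sigma_z$ be the mean and covariance of $\mech(X(z))$, and let $b(z):=F(z)-\mu(X(z))\in\B$. By Jensen's inequality for the $\ell_{p/2}$ norm, $\tr_{p/2}(\Sigma_z)\le\alpha^2$.

For a function $f$ on $S^m$ and $x\in S$, put $f_1(x):=\E[f(x,z_2,\ldots,z_m)-f(z)]$. We define $e:=-s\,b_1$. It has mean zero, and $\sum_ie(z_i)=-s\,b^{=1}(z)$ by symmetry. Since $F_1(x)=\frac1s(x-\E z_1)+b_1(x)$, we have
\begin{equation}\label{eq:split}
x-e(x)=\E z_1+sF_1(x).
\end{equation}

The datasets $X(z)$ and $X(x,z_2,\ldots,z_m)$ differ in at most $G$ points, and $G\eps\le1$. Let $Q$ and $Q'$ be the respective output distributions. Under $(\eps,\delta)$-differential privacy, group privacy gives $Q'(E)\le3Q(E)+3G\delta\le3Q(E)+\frac1{2d}$. Under zCDP, their R\'enyi divergence of order $2$ is at most $1$. In both cases Lemma~\ref{lm:step} applies, with $\Sigma=\Sigma_z$.

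Now we average over $z$. Let $\bar\Sigma:=\E\Sigma_z$, so that $\tr_{p/2}(\bar\Sigma)\le\alpha^2$. Since $\E\|\Sigma_z^{1/2}\theta\|_2\le\|\bar\Sigma^{1/2}\theta\|_2$ for every $\theta$, comparing support functions shows that
\[
F_1(x)\in4\bar\Sigma^{1/2}B_2^d+\frac{2\alpha}{\sqrt d}B_p^d\qquad\text{for all }x\in S.
\]
By Lemma~\ref{lm:gamma} and the bound $\Gamma_p(B_p^d)\le\sqrt d$, the set on the right has $\Gamma_p$ at most $6\alpha$. Together with \eqref{eq:split} and $s\le2\eps n$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Given a finite $S\subseteq K$, apply Lemma~\ref{lm:split} with $P$ uniform. By symmetrization and Lemma~\ref{lm:degone}, $R_m^\B(e)\le\frac{2s}{m}\,\E\|b^{=1}\|_\B\le\kappa$. Hence $R_m^{\kappa\B}(e)\le1$. As $S$ was arbitrary, $\Gamma_p(K;\kappa\B,m)\le12\,\eps n\err_p(\mech)$.
\end{proof}

\section{Private Estimation on Most of the Domain}\label{sect:core}

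In this section and the next we fix $K,n,\eps,m$ as in Theorem~\ref{thm:ub}, and set
\[
\eta:=\frac{\eps}{3\Lambda},\qquad g:=\frac{2000\Lambda^2}{\eps}.
\]
We fix a nonempty $S\subseteq K$, and let $z_1,z_2,\ldots$ be independent and uniform in $S$. We let $h\in\Z_+^S$ be the histogram of the data points that lie in $S$. Then $\|h\|_1\le n$, and passing to a neighboring dataset removes at most one point from $h$ and adds at most one. Our goal is the following theorem.

\begin{theorem}\label{thm:core}
Let $N$ be a seminorm on $\R^S$ such that
\[
\E\,N\Big(\sum_{i=1}^m\sigma_i\one_{z_i}\Big)\le1
\qquad\text{and}\qquad N(\one_x)\le4\ \text{ for all }x\in S.
\]
There is a $2\Lambda\eta^2$-zCDP mechanism that outputs a set $T\subseteq S$ with $|T|\le|S|/4$ and a vector $w\in\R^S$ such that, for every $h$,
\[
\left(\E\,N(h|_{S\setminus T}-w)^2\right)^{1/2}\lesssim\Lambda^5/\eps.
\]
\end{theorem}

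The mechanism accesses the data only through at most $4\Lambda$ uses of the next lemma.

\begin{lemma}\label{lm:select}
Let $r\ge g$. Suppose that the candidates are vectors $\omega\in\Z^S$ with $\|\omega\|_1\le3r/g$, and that their scores change by at most $4$ between neighboring datasets. There is an $(\eta,0)$-differentially private mechanism that, with probability at least $1-2^{-5\Lambda}$, returns a candidate whose score is within $r/4$ of the minimum.
\end{lemma}
\begin{proof}
There are at most $(2|K|+1)^{3r/g}\le2^{6\Lambda r/g}$ candidates. The loss in Lemma~\ref{lm:expmech} is thus at most $\frac8\eta\cdot\frac{11\Lambda r}{g}=\frac{264\Lambda^2r}{\eps g}\le\frac r4$.
\end{proof}

\subsection{Domination by a Reference Sample}

Let $\Phi:=\{\phi\in\R^S:\ip u\phi\le N(u)\text{ for all }u\}$. This set is compact, convex and symmetric, and $N(u)=\max_{\phi\in\Phi}\ip u\phi$. Every $\phi\in\Phi$ satisfies $|\phi(x)|\le4$ for all $x$. For a nonempty $Y\subseteq S$, write $\|\phi\|_Y:=\max_{y\in Y}|\phi(y)|$, and for $v\in\R_+^S$ define
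\[
c_Y(v):=\max_{\phi\in\Phi}\ \sum_{x\in S}v_x\,\big(|\phi(x)|-2\|\phi\|_Y\big)_+.
\]
When $c_Y(v)$ is small, no $\phi\in\Phi$ is much larger on the points of $v$ than it is on $Y$. Since $c_Y$ is a maximum of linear functions with nonnegative coefficients, it is monotone, positively homogeneous and subadditive. Moreover, $c_Y(v)\le4\|v\|_1$.

\begin{lemma}\label{lm:reference}
There are a nonempty set $Y\subseteq S$ and a number $1\le a\lesssim\Lambda$ such that
\[
\E\,N\Big(\sum_{y\in Y}\sigma_y\one_y\Big)\le3
\qquad\text{and}\qquad
\E\,c_Y\Big(\sum_{i=1}^m\one_{z_i}\Big)\le a.
\]
\end{lemma}
\begin{proof}
Let $Y:=\{y_1,\ldots,y_m\}$, where $(y_i)$ is an independent copy of $(z_i)$. Deleting repeated terms shows that the first quantity has mean at most $1$ over the choice of $Y$.

For the second quantity, let $\mathcal T:=\{2^j/m:0\le j\le\lceil\log_2(4m)\rceil\}$ and $f_\tau(t):=(|t|-\tau)_+$. Given $\phi\in\Phi$, let $\tau$ be the least element of $\mathcal T$ that is at least $\|\phi\|_Y$. Then $f_\tau(\phi(y_i))=0$ for all $i$. Also $\tau\le2\|\phi\|_Y+\frac1m$, so $(|\phi(x)|-2\|\phi\|_Y)_+\le f_\tau(\phi(x))+\frac1m$. Therefore
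\[
c_Y\Big(\sum_{i=1}^m\one_{z_i}\Big)\le1+\sum_{\tau\in\mathcal T}\ \max_{\phi\in\Phi}\sum_{i=1}^m\big(f_\tau(\phi(z_i))-f_\tau(\phi(y_i))\big),
\]
where we used that each maximum is nonnegative, since $0\in\Phi$. Swapping $z_i$ with $y_i$ does not change the joint distribution, so we may multiply the $i$-th summand by $\sigma_i$. By the contraction principle, each maximum then has expectation at most $2\,\E N(\sum_i\sigma_i\one_{z_i})\le2$. The second quantity thus has mean at most $1+2|\mathcal T|$.

By Markov's inequality, some $Y$ satisfies both bounds with $a:=3(1+2|\mathcal T|)\lesssim\Lambda$.
\end{proof}

We fix such $Y$ and $a$, which do not depend on the data, and write $c:=c_Y$.

\subsection{A Container Lemma}

We know that $c$ is small on a random sample, and we need it to be small on the data. The next lemma shows that a weighting of $S$ either has a large part on which $c$ is small, or has a large part inside one of a few small sets.

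\begin{lemma}\label{lm:container}
Let $A\ge1$. There are sets $T(\omega)\subseteq S$, indexed by $\omega\in\Z_+^S$ and of size at most $|S|/A$, with the following property. For every positive integer $k\le m/A$ and every $v\in\R_+^S$ with $\|v\|_1\le k$, at least one of these statements holds:
\begin{enumerate}
\item $\|v|_{T(\omega)}\|_1\ge\frac12\|v\|_1$ for some $\omega$ with $\|\omega\|_1\le k$;
\item there is a $v'$ with $0\le v'\le v$, $\|v'\|_1\ge\frac12\|v\|_1$, and $c(v')\le2a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_j:=\sum_{i=1}^j\one_{z_i}$, and smooth $c$ by adding a random sample of random size:
\[
H(\omega):=\frac1m\sum_{j=0}^{m-1}\E\,c(\omega+Z_j).
\]
By monotonicity, $H(\omega)\ge c(\omega)$, $H(0)\le a$, and the increments $H(\omega+\one_x)-H(\omega)$ are nonnegative. Their average over $x$ telescopes, and subadditivity gives
\[
\frac1{|S|}\sum_{x\in S}\big(H(\omega+\one_x)-H(\omega)\big)=\frac{\E\,c(\omega+Z_m)-c(\omega)}{m}\le\frac am.
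\]
So the set $T(\omega):=\{x\in S:H(\omega+\one_x)-H(\omega)>aA/m\}$ has size at most $|S|/A$.

Suppose that the first statement fails for $v$. Starting from $\omega_0:=0$, we take $k$ independent steps. In step $i$ we draw the point $x$ with probability $v_x/k$, and draw nothing with the remaining probability. If we drew a point $x\notin T(\omega_{i-1})$, we set $\omega_i:=\omega_{i-1}+\one_x$. Otherwise we set $\omega_i:=\omega_{i-1}$.

Each step increases $H$ by at most $aA/m$, so $c(\omega_k)\le H(\omega_k)\le a+kaA/m\le2a$ always. Let $v':=\E\,\omega_k$. Since $c$ is convex, $c(v')\le2a$. Moreover,
\[
v'=\frac1k\sum_{i=1}^k\E\big[v|_{S\setminus T(\omega_{i-1})}\big].
\]
This shows that $0\le v'\le v$. Since $\|\omega_{i-1}\|_1\le k$ and the first statement fails, it also shows that $\|v'\|_1\ge\frac12\|v\|_1$.
\end{proof}

\subsection{Finding the Containers Privately}

Let $\gamma:=6ag\Lambda+4g$, so that $\gamma\lesssim g\Lambda^2$.

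\begin{lemma}\label{lm:stage1}
With at most $3\Lambda$ uses of Lemma~\ref{lm:select}, we can compute a set $T$ with $|T|\le|S|/4$ such that $c(h|_{S\setminus T})\le\gamma$ whenever all the uses succeed.
\end{lemma}
\begin{proof}
We score a set $T$ by the amount of data outside it that must be discarded to make $c$ small:
\[
u_j(T):=\min\left\{\|v\|_1:\ 0\le v\le h|_{S\setminus T},\ \ c(h|_{S\setminus T}-v)\le2agj\right\}.
\]
Because $c$ is monotone, $u_j(T)$ does not increase when we enlarge $T$ or remove a point from $h$. Adding a point increases it by at most $1$, since the point can be discarded. So $u_j(T)$ changes by at most $1$ between neighboring datasets.

We use Lemma~\ref{lm:container} with $A:=12\Lambda$. Let $T_0:=\emptyset$ and $r_j:=(3/4)^jn$. While $r_j>g$, we use Lemma~\ref{lm:select} with $r:=r_j$ to choose an $\omega\in\Z_+^S$ with $\|\omega\|_1\le k:=\lceil r_j/g\rceil$, with score $u_{j+1}(T_j\cup T(\omega))$. We then set $T_{j+1}:=T_j\cup T(\omega)$. There are at most $3\Lambda$ rounds, so the final set $T$ has size at most $|S|/4$.

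We show by induction that $u_j(T_j)\le r_j$. This is clear for $j=0$. Let $v$ attain $u_j(T_j)$. Since $k\le2n/g\le m/A$, Lemma~\ref{lm:container} applies to $v/g$. In its first case, adding $T(\omega)$ to $T_j$ removes at least half of $v$. In its second case, we can keep $gv'$ instead of discarding it, and by subadditivity this increases $c$ by at most $2ag$. Either way some candidate has score at most $r_j/2$, and the chosen one has score at most $3r_j/4=r_{j+1}$.

When we stop, the discarded vector has $\|v\|_1\le g$, and so $c(h|_{S\setminus T})\le2ag\cdot3\Lambda+4g=\gamma$.
\end{proof}

\subsection{Estimating a Dominated Histogram}

Let $h':=h|_{S\setminus T}$. We approximate $h'$ by a vector supported on $Y$, and regard $\R^Y$ as a subspace of $\R^S$. Each round reduces the $\ell_1$ norm of the missing correction by a constant factor. The correction then has a shorter description, so the next round can find it more precisely.

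\begin{lemma}\label{lm:stage2}
With at most $\Lambda$ uses of Lemma~\ref{lm:select}, we can compute $w\in\R^Y$ with $\|w\|_1\le8n$ such that $N(h'-w)\lesssim\gamma\Lambda$ whenever $c(h')\le\gamma$ and all the uses succeed.
\end{lemma}
\begin{proof}
For $\phi\in\Phi$, let $\bar\phi$ be $\phi$ with its values clipped to $[-2\|\phi\|_Y,2\|\phi\|_Y]$. For $w\in\R^Y$ and $s\ge0$, define the score
\[
q_s(w):=\min\left\{r\ge0:\ \ip{h'}{\bar\phi}-\ip w\phi\le s+r\|\phi\|_Y\ \text{ for all }\phi\in\Phi\right\}.
\]
It is at most $2n+\|w\|_1$. Passing to a neighboring dataset changes $\ip{h'}{\bar\phi}$ by at most $4\|\phi\|_Y$, and so changes $q_s(w)$ by at most $4$. This holds for all datasets, whether or not $c(h')\le\gamma$.

Let $w_0:=0$, $r_j:=2n\cdot4^{-j}$, and $s_j:=j(2\gamma+9g)$. While $r_j>g$, we use Lemma~\ref{lm:select} with $r:=r_j$ to choose an $\omega\in\Z^Y$ with $\|\omega\|_1\le3r_j/g$, with score $q_{s_{j+1}}(w_j+g\omega)$. We then set $w_{j+1}:=w_j+g\omega$. There are at most $\Lambda$ rounds, and the final $w$ has $\|w\|_1\le\sum_j3r_j\le8n$.

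Now assume $c(h')\le\gamma$. Then $|\ip{h'}{\phi-\bar\phi}|\le\gamma$ for all $\phi\in\Phi$. By the minimax theorem,
\[
\min_{v\in\R^Y:\,\|v\|_1\le r}N(h'-w-v)=\max_{\phi\in\Phi}\big(\ip{h'-w}\phi-r\|\phi\|_Y\big).
\]
These two facts give the implications
\begin{align}
q_s(w)\le r\ &\Longrightarrow\ N(h'-w-v)\le s+\gamma\ \text{ for some }v\in\R^Y\text{ with }\|v\|_1\le r,\label{eq:primal}\\
N(h'-w)\le s\ &\Longrightarrow\ q_{s+\gamma}(w)=0.\label{eq:dual}
\end{align}

We show by induction that $q_{s_j}(w_j)\le r_j$, which holds for $j=0$. Let $v$ be given by \eqref{eq:primal} for $w_j$. Round the coordinates of $v/g$ independently to adjacent integers, preserving their expectations, and call the result $\omega$. Then $\E\|\omega\|_1=\|v\|_1/g\le r_j/g$. If $\omega'$ is an independent copy of $\omega$, the coordinates of $\omega-\omega'$ are independent, symmetric, and in $\{-1,0,1\}$. By Jensen's inequality and Lemma~\ref{lm:reference},
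\[
\E\,N(\omega-v/g)\le\E\,N(\omega-\omega')\le\E\,N\Big(\sum_{y\in Y}\sigma_y\one_y\Big)\le3.
\]
By Markov's inequality, some outcome has both $\|\omega\|_1\le3r_j/g$ and $N(v-g\omega)\le9g$. For it, $N(h'-w_j-g\omega)\le s_j+\gamma+9g$, so its score is $0$ by \eqref{eq:dual}. The chosen candidate therefore has score at most $r_j/4=r_{j+1}$.

When we stop, $r_j\le g$, and the vector $v$ in \eqref{eq:primal} has $N(v)\le4g$. Hence $N(h'-w)\le\Lambda(2\gamma+9g)+\gamma+4g\lesssim\gamma\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We run the procedures of Lemmas~\ref{lm:stage1} and~\ref{lm:stage2} in turn. They make at most $4\Lambda$ selections, each of which is $\frac{\eta^2}{2}$-zCDP. If all selections succeed, then $N(h'-w)\lesssim g\Lambda^3\lesssim\Lambda^5/\eps$. Some selection fails with probability at most $4\Lambda2^{-5\Lambda}\le n^{-2}$, and even then $N(h'-w)\le4(\|h'\|_1+\|w\|_1)\le36n$. So failures add $O(1)$ to the second moment.
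\end{proof}

\section{A Mechanism for General Bias Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\Gamma:=\Gamma_p(K;\B,m)$. The mechanism works in phases on sets $K=S_0\supseteq S_1\supseteq\cdots$, until the current set is empty. Phase $j$ has three steps.
\begin{enumerate}
\item Choose $e_j:S_j\to\R^d$, depending only on $S_j$, with $R_m^\B(e_j)\le1$ and $\Gamma_p(\{x-e_j(x):x\in S_j\})\le\Gamma$.
\item Let $T'_j:=\{x\in S_j:\|e_j(x)\|_\B>4m\}$. Let $\bar e_j$ be zero on $T'_j$ and equal to $e_j$ elsewhere.
\item Apply Theorem~\ref{thm:core} to $S_j$ and the seminorm $N_j(u):=\frac1m\|\sum_xu_x\bar e_j(x)\|_\B$, obtaining $T_j$ and $w_j$. Set $S_{j+1}:=T_j\cup T'_j$.
\end{enumerate}
Deleting terms from the Rademacher sum in $R_m^\B(e_j)$ shows that $N_j$ satisfies the hypotheses of Theorem~\ref{thm:core}. Deleting all terms but one shows that the average of $\|e_j(x)\|_\B$ over $S_j$ is at most $m$, so $|T'_j|\le|S_j|/4$. Thus $|S_{j+1}|\le|S_j|/2$, and there are at most $\Lambda$ phases.

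The nonempty sets $K_j:=S_j\setminus S_{j+1}$ partition $K$. Define $\psi(x):=x-e_j(x)$ for $x\in K_j$. Using Lemma~\ref{lm:gamma}, we compute an unbiased $\frac{\eps^2}{4}$-zCDP estimate $\hat\psi$ of $\frac1n\sum_i\psi(x_i)$ over the domain $\psi(K)$, and we output
\[
\mech(X):=\hat\psi+\frac1n\sum_j\sum_{x\in S_j}(w_j)_x\,\bar e_j(x).
\]
The phases together are $2\Lambda^2\eta^2$-zCDP, and $2\Lambda^2\eta^2\le\eps^2/4$. So $\mech$ is $\frac{\eps^2}{2}$-zCDP.

To bound the bias, let $h$ now be the histogram of all of $X$. We have
\[
\mech(X)-\mu(X)=\Big(\hat\psi-\frac1n\sum_i\psi(x_i)\Big)+\xi,
\qquad
\xi:=\frac1n\sum_j\sum_{x\in S_j}\big(w_j-h|_{S_j\setminus T_j}\big)_x\,\bar e_j(x).
\]
Here $\|\xi\|_\B\le\frac mn\sum_jN_j(w_j-h|_{S_j\setminus T_j})$. Applying Theorem~\ref{thm:core} to each phase, conditionally on the earlier ones, gives
\begin{equation}\label{eq:xi}
\left(\E\|\xi\|_\B^2\right)^{1/2}\lesssim\Lambda^6\frac{m}{\eps n}.
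\end{equation}
The Gaussian error has mean zero given the outputs of the phases. The bias of $\mech$ is therefore $\E\xi$, which lies in $C\Lambda^6\frac{m}{\eps n}\B$ by \eqref{eq:xi}.

To bound the error we need to estimate $\Gamma_p(\psi(K))$. First, applying the definition of $\Gamma$ to a two-point set $S=\{x,x'\}$ gives a function $e$ with $\|e(x)\|_\B+\|e(x')\|_\B\le2m$. It follows that $\|x-x'\|_p\le2\Gamma+2m\rad_p(\B)$ for all $x,x'\in K$. Next, pick $y_j\in K_j$ and let $v_j:=\psi(y_j)-\psi(y_0)$. Since $y_j\notin T'_j$ for every $j$, we get $\|v_j\|_p\le2\Gamma+10m\rad_p(\B)$. Finally, there are matrices $A_j$ with $\tr_{p/2}(A_jA_j^T)\le\Gamma^2$ and $\psi(K_j)\subseteq\psi(y_j)+2A_jB_2^d$. Comparing support functions, we see that
\[
\psi(K)\subseteq\psi(y_0)+\Sigma^{1/2}B_2^d,\qquad\text{where }\Sigma:=\sum_j\big(8A_jA_j^T+2v_jv_j^T\big).
\]
Since $\tr_{p/2}$ is subadditive and $\tr_{p/2}(v_jv_j^T)=\|v_j\|_p^2$, this gives $\Gamma_p(\psi(K))\lesssim\sqrt\Lambda\,(\Gamma+m\rad_p(\B))$. The error bound now follows from Lemma~\ref{lm:gamma}, \eqref{eq:xi}, and $\|\xi\|_p\le\rad_p(\B)\|\xi\|_\B$.
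\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $m:=\lfloor\eps n\rfloor$. The given mechanism has bias in $\B':=\B\cap\alpha B_p^d$, so $\Gamma_p(K;\kappa\B',m)\le12\,\eps n\alpha$ by Theorem~\ref{thm:lb}. Apply Theorem~\ref{thm:ub} with the constraint $\kappa\B'$, the same $m$, and the privacy parameter $\eps':=\eps/(3\sqrt{\ln(1/\delta)})$. An $\frac{(\eps')^2}{2}$-zCDP mechanism is $(\eps,\delta)$-differentially private. The bounds follow from $m/(\eps'n)\le3\sqrt{\ln(1/\delta)}$ and $\rad_p(\kappa\B')\le\kappa\alpha$.
\end{proof}

\section{Bias in the Euclidean Norm}

In the Euclidean norm the squared sampling error is linear in the distribution of the samples. A single split then works for all distributions, and there is no need to adapt it to the data.

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Let $t:=4\beta\sqrt m$ and $\alpha:=\err_p(\mech)$, which we may assume is finite. Let $\mathcal E$ be the set of functions $e:K\to\R^d$ with $\Gamma_p(\{x-e(x):x\in K\})\le12\,\eps n\alpha$. It is closed and convex by Lemma~\ref{lm:gamma}. For any distribution $P$ on $K$, Lemma~\ref{lm:split} gives an $e\in\mathcal E$ that, by orthogonality, satisfies
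\[
m\,\E_{x\sim P}\|e(x)\|_2^2=s^2\,\E\|b^{=1}\|_2^2\le s^2\,\E\|b\|_2^2\le16m^2\beta^2=mt^2.
\]
The expression $\E_{x\sim P}\|e(x)\|_2^2$ is convex in $e$ and linear in $P$, and $P$ ranges over a simplex. By Sion's minimax theorem, $\inf_{e\in\mathcal E}\max_{x\in K}\|e(x)\|_2\le t$, and the infimum is attained. Hence $\Gamma_p^{(t)}(K)\le12\,\eps n\alpha$.

For the converse, write $x=\psi(x)+e(x)$ with $\|e(x)\|_2\le t$ and $\Gamma_p(\psi(K))=\Gamma_p^{(t)}(K)$. As in~\cite{NTZ16}, we estimate the mean of $\psi$ with Gaussian noise and the mean of $e$ with the projection mechanism, each with half of the privacy budget, and add the results. Only the second estimate is biased. By Lemma~\ref{lm:proj} its $\ell_2$ error is $\lesssim\beta\log^{1/4}|K|$, and this bounds both its bias and its $\ell_p$ error.
\end{proof}

\section{Lower Bounds on $\Gamma_2^{(t)}$}\label{sect:examples}

The following lemma is a robust form of the easy direction of the dual characterization of $\Gamma_2$ in~\cite{NT24}.

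\begin{lemma}\label{lm:robust}
Let $x$ be a random point in a finite set $K$. Suppose that $u_1,\ldots,u_k$ are orthonormal, and that the variables $\ip{u_i}x$ are uncorrelated, with standard deviations $\lambda_i\ge\lambda>0$. Then $\Gamma_2^{(t)}(K)\ge k\lambda-t\sqrt k$. In particular, $\Gamma_2^{(t)}(K)\ge k\lambda/2$ when $t\le\lambda\sqrt k/2$.
\end{lemma}
\begin{proof}
Let $\tau:=\sum_iu_i\ip{u_i}{x-\E x}/\lambda_i$. Then $\E\tau=0$, the matrix $\E\tau\tau^T$ is an orthogonal projection of rank $k$, and $\E\ip\tau x\ge k\lambda$. If $K\subseteq v+AB_2^d+tB_2^d$, then
\[
\E\ip\tau x\le\E\|A^T\tau\|_2+t\,\E\|\tau\|_2\le\sqrt{\tr(AA^T)}+t\sqrt k.\qedhere
\]
\end{proof}

For histograms with $d\ge2$, the uniform distribution gives $k=d-1$ and $\lambda=d^{-1/2}$. So $\Gamma_2^{(t)}\gtrsim\sqrt d$ for $t\le\frac13$, while $\Gamma_2^{(1)}=0$. This is the sudden drop described in the Introduction.

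For a gradual trade-off, fix $s\in(\frac12,1)$, and let $\chi_1,\ldots,\chi_d$ be the nonconstant characters of a Boolean cube with $d+1$ points. Let $K$ consist of the vectors $(j^{-s}\chi_j(y))_{j=1}^d$, where $y$ ranges over the cube. Lemma~\ref{lm:robust} gives $\Gamma_2^{(t)}(K)\ge k^{1-s}-t\sqrt k$ for every $k\le d$. Conversely, the first $k$ coordinates lie in a box, which has $\Gamma_2\le\sum_{j\le k}j^{-s}=O_s(k^{1-s})$ by Lemma~\ref{lm:gamma}. The remaining coordinates have norm $O_s(k^{1/2-s})$. Hence
\[
\Gamma_2^{(t)}(K)=\Theta_s\big(t^{-\frac{2-2s}{2s-1}}\big)\qquad\text{for }d^{1/2-s}\le t\le\tfrac12,
\]
and by Theorem~\ref{thm:euclid} the optimal error decreases as this power of the bias, up to logarithmic factors, until the two meet.

\begin{proof}[Proof of Theorem~\ref{thm:apps}]
In both cases we use Theorem~\ref{thm:euclid} with $p=2$, and Lemma~\ref{lm:robust} with $k=\binom d\ell\ge(d/\ell)^\ell$.

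For moment tensors, we restrict the domain to the points $y^{\otimes\ell}$ with $y\in\{\pm d^{-1/2}\}^d$, and take $y$ uniform. The entries with strictly increasing indices are uncorrelated, with standard deviation $\lambda=d^{-\ell/2}$. Since $\lambda\sqrt k\ge\ell^{-\ell/2}$, a bias of at most $c_\ell/\sqrt{\eps n}$ gives $t\le\lambda\sqrt k/2$ for small enough $c_\ell$. The $\ell_2$ error is then $\Omega_\ell(d^{\ell/2}/(\eps n))$.

For marginals, there are at most $(2d)^\ell$ queries, so the $\ell_2$ bias is at most $c_\ell(2d)^{\ell/2}/\sqrt{\eps n}$. Take a uniform point of $\{0,1\}^d$. For each set $I$ of $\ell$ attributes, let $u_I$ have entries $\pm2^{-\ell/2}$ on the $2^\ell$ cells of the marginal of $I$, with signs given by the parity of the cell. The inner product of $u_I$ with the vector of query answers is $2^{-\ell/2}$ times the parity character of $I$. These variables are uncorrelated, with $\lambda=2^{-\ell/2}$. Again $t\le\lambda\sqrt k/2$ for small enough $c_\ell$, and the $\ell_2$ error is $\Omega_\ell(d^\ell/(\eps n))$.

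The bounds for $p>2$ follow from $\|y\|_p\ge D^{1/p-1/2}\|y\|_2$ in dimension $D\le(2d)^\ell$.
\end{proof}

\end{document}
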